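# Recovering Groups of Dependent Classifiers under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers that share a source of information make correlated errors, and an unsupervised ensemble learner must discover this from their predictions alone. Jaffe, Fetaya, Nadler, Jiang and Kluger described such ensembles by latent groups. They proved that a score matrix reveals the groups when the model is exact and symmetric and the groups are numerous and of equal size. We remove these restrictions. Given an arbitrary matrix, our deterministic polynomial-time algorithm finds a latent group model whose entrywise $\ell_p$ error is within an absolute constant factor of the best possible, up to a prescribed additive tolerance. This gives recovery guarantees for three or more groups of any sizes under adversarial perturbations of the covariance. The perturbation tolerated is optimal up to a constant factor, at every model. We also approximate the least-squares residual of Jaffe et al. within a constant factor, show that it has no approximation scheme unless P = NP, and extend the algorithm to multiclass ensembles.

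## 1 Introduction

In crowdsourcing, computational biology and other fields, several classifiers of unknown quality are applied to the same unlabeled data. The classical way to combine them, due to Dawid and Skene [1], treats their errors as independent given the true label. When some classifiers share a source of information, this approach mistakes their agreement for accuracy.

Jaffe et al. [2] addressed this by dividing the $m$ classifiers into $K$ unknown groups, each driven by a hidden variable. They observed that fitting the resulting covariance structure by least squares is NP-hard, and proposed to cluster a matrix of scores instead. Their main guarantee, [2, Lemma 4], assumes the exact population covariance, balanced classes, symmetric hidden variables and equal groups. Its bounds separate the within-group scores from the others when

$$(K-3)\,\delta^2\kappa\ \ge\ 2(1-2/K).\tag{1}$$

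Here all balanced accuracies exceed $(1+\delta)/2$, and $\kappa$ is the smallest conditional covariance inside a group. For $\delta=0.6$ and $\kappa=0.2$, this requires 29 groups.

The model is a latent tree, so general reconstruction methods also apply [3, 4, 5]. Their guarantees rest on accurate estimates of the relevant correlations, which Zhang and Tan [6] obtain even from corrupted samples. Other dependency models have been studied in weak supervision [7, 8] and for panels of language models [9]. A real ensemble, however, may have a few pairs of classifiers that violate the assumed model grossly, or many that violate it slightly.

Closest to our goal is the work of Boix-Adserà, Bresler and Koehler [10]. They fit arbitrary correlations within a constant factor, but in the maximum norm and by trees without hidden variables. Tree metrics can be fitted within a constant factor in $\ell_\infty$ and $\ell_1$ [11, 12], and within $O((\log m\log\log m)^{1/p})$ in $\ell_p$ [13]. In our setting those results concern logarithms of covariances, which are unstable near zero, and the trees they return may have any depth. Constant factors are also known for fixed-rank approximation [14], which has no unknown partition, and for correlation clustering [15, 16], which has no unknown accuracies. We know of no earlier approximation guarantee for the problem in [2], which has both.

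Two challenges thus remain: (i) to fit the model efficiently to a matrix that does not obey it; and (ii) to determine how much misspecification the recovery of the groups can withstand.

Sec. 2 sets up the problem. In Sec. 3 we solve (i) within an absolute constant factor and show that this factor cannot be arbitrarily close to one. In Sec. 4 we solve (ii), replacing (1) by $K\ge3$ and giving matching upper and lower bounds on the number of misassigned classifiers. Sec. 5 treats more than two classes. All longer proofs are in the appendix. The contribution is theoretical: the constants and the degree of the running time are large, and we report no experiments.

## 2 Problem Setup

**Notations.** Let $f_1,\dots,f_m\in\{\pm1\}$ be predictions of a label $Y\in\{\pm1\}$. Write $b=\mathbb E Y$, and let $\pi_i$ be the balanced accuracy of $f_i$. Throughout, $p$ is a positive integer or $\infty$, and $\|\cdot\|$ is the $\ell_p$ norm. For matrices it is taken over the off-diagonal entries:
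$$\|X\|^p=\sum_{i\ne j}|X_{ij}|^p.$$
For a vector, $\|x\|_U$ is the norm of its restriction to $U$.

**The latent group model.** In the model of [2], hidden binary variables $\alpha_1,\dots,\alpha_K$ are independent given $Y$. An assignment function $c:[m]\to[K]$ attaches each classifier to one of them. Given $Y$ and the hidden variables, the classifiers are independent, and the law of $f_i$ depends only on $\alpha_{c(i)}$.

**The covariance matrix.** A *fit* is a triple $\theta=(c,u,v)$, with any number of groups and $u,v\in\mathbb R^m$. Its matrix is
$$M(\theta)_{ij}=\begin{cases}u_iu_j&c(i)=c(j),\\ v_iv_j&c(i)\ne c(j).\end{cases}$$
For $p=2$, the quantity $\Delta(\theta)=\|A-M(\theta)\|^2$ is the residual of [2] for the input $A$. We call a fit a *model* if
$$|u_i|\le1,\qquad v_i=t_{c(i)}u_i,\qquad\text{for some } t_1,\dots,t_K\in[0,1].$$
The name is justified by the following form of [2, Lemma 1].

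**Lemma 1.** *Off the diagonal, the covariance matrices of latent group ensembles are exactly the matrices of models. One may take $t_k=|\mathrm{Corr}(\alpha_k,Y)|$ and $v_i=\sqrt{1-b^2}\,(2\pi_i-1)$. Every model is realized by an ensemble with mean zero.*

**Remark on identifiability.** A group with $t_k=1$ cannot be distinguished from a set of conditionally independent classifiers. Likewise, when $K=2$ one may declare $\alpha_1$ to be the label, which dissolves the first group.

**Problem formulation.** We receive a rational symmetric matrix $A$ with entries in $[-1,1]$, such as a sample covariance. We ask:

1. Can we efficiently find a model, or a fit, that is nearly the closest one to $A$?
2. If $A$ is within $\varepsilon$ of the matrix of a model, how well can we recover its assignment function?

## 3 Fitting the model to an arbitrary matrix

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm that, given $A$, $p$ and a tolerance $\xi\in(0,1)$, returns a model $\hat\theta$ with*
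$$\|A-M(\hat\theta)\|\ \le\ C\inf_{\theta}\|A-M(\theta)\|+\xi,$$
*where the infimum is over all models. The same holds with "fit" in place of "model". The running time is polynomial in the input length, in $1/\xi$, and in $p$ when $p$ is finite.*

In particular, the residual $\Delta$ has a constant-factor approximation, up to the tolerance. The next result strengthens the NP-hardness statement of [2, Lemma 3].

**Theorem 2.** *Unless P = NP, there is $a>0$ such that Theorem 1 fails for $p=2$ and $C=1+a$. This holds for models and for fits, even when $A$ is the covariance matrix of $\pm1$ random variables.*

**A finite formulation.** To cover multiclass ensembles by the same argument, we allow $u_i$, $v_i$ and $A_{ij}=A_{ji}^T$ to be $q\times q$ matrices, with $q$ fixed. Products become $u_i^Tu_j$ and $v_i^Tv_j$, and $|\cdot|$ denotes the largest absolute entry. Theorem 1 needs only $q=1$. We write $x\lesssim y$ if $x\le C(q)y$, where $C(q)$ is polynomial in $q$ and depends on nothing else. In particular, it does not depend on $p$.

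Suppose we are given finite lists $\Sigma_\tau$ of rational pairs $(u,v)$, indexed by *types* $\tau$. A fit is *admissible* if each of its groups has a type $\tau$ such that $(u_i,v_i)\in\Sigma_\tau$ for all its members. For the rest of this section $p$ is finite. "Polynomial" refers to $p$, $1/\xi$, the length of the input including the lists, and its largest absolute entry.

**Proposition 1.** *In polynomial time one can find an admissible fit $\hat\theta$ with*
$$\|A-M(\hat\theta)\|\lesssim\min_{\theta\ \mathrm{admissible}}\|A-M(\theta)\|+\xi.$$

**A score based on anchors.** Our basic step decides membership in a few groups from a few of their members, called anchors. A *state* of a classifier is a triple $\sigma=(\ell,u,v)$. The label $\ell\in\{1,\dots,k\}$ names one of $k\le2q^2$ groups of interest, and $\ell=0$ means none of them. For $\ell\neq0$ and any $\sigma'=(\ell',u',v')$, let
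$$\varphi(\sigma,\sigma')=\begin{cases}u^Tu'&\ell'=\ell,\\ v^Tv'&\ell'\ne\ell.\end{cases}$$
For fixed $\ell$ and $\sigma'$, this is linear in $(u,v)$.

Let $U$ be a set of classifiers. Each $j\in U$ has a finite list of allowed states, with penalties $h_j(\sigma)\in[0,\infty]$. The score uses a number $\varepsilon>0$ and an anchor set $P=P_1\cup\dots\cup P_k\subseteq U$. Each $a\in P_\ell$ comes with a state $\sigma_a=(\ell,u_a,v_a)$ and a weight $e_a>0$. The pairs $(u_a,v_a)$, $a\in P_\ell$, are linearly independent. Since the diagonal of $A$ is otherwise unused, we set $A_{aa}=\varphi(\sigma_a,\sigma_a)$.

The *score* $\Gamma_j(\sigma)$ of $\sigma=(\ell,u,v)$ is the maximum of
$$h_j(\sigma),\qquad \varepsilon\sum_{a\in P}\frac{|A_{aj}-\varphi(\sigma_a,\sigma)|}{e_a},\qquad \sum_{a\in P_\ell}|x_a|e_a,\qquad \Big\|\Big(A_{ji}-\sum_{a\in P_\ell}x_aA_{ai}\Big)_{i\in U\setminus\{j\}}\Big\|.\tag{2}$$
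The last two terms are present only for $\ell\ne0$. In that case the $x_a$ are defined by $(u,v)=\sum_{a\in P_\ell}x_a(u_a,v_a)$, and the score is infinite if no such expansion exists.

**Lemma 2.** *Let $\sigma_j$, $j\in U$, be allowed states, and let $I$ be the set of classifiers with nonzero label. Suppose that positive numbers $e_i$ and $\varepsilon$ satisfy*
$$\|(A_{ij}-\varphi(\sigma_i,\sigma_j))_{j\in U\setminus\{i\}}\|\le e_i\quad(i\in I),\qquad \|e\|_I\le\varepsilon,\qquad \|(h_j(\sigma_j))_j\|\le\varepsilon.$$
*Then one can choose at most $2q^2$ anchors for each nonzero label, with these states and weights, so that the following holds. If $\hat\sigma_j$ minimizes $\Gamma_j$ for every $j$, and $\hat I$ is the set that receives nonzero labels, then*

- *(a) $\|(h_j(\hat\sigma_j))_j\|\lesssim\varepsilon$;*
- *(b) $\|(\varphi(\sigma_i,\hat\sigma_j)-\varphi(\sigma_i,\sigma_j))_{j\in U}\|\lesssim e_i$ for every $i\in I$;*
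- *(c) $\|(A_{ij}-\varphi(\hat\sigma_i,\hat\sigma_j))_{i\in\hat I,\ j\in U\setminus\{i\}}\|\lesssim\varepsilon$.*

The lemma does not claim that the labels are correct, so it needs no separation between groups. The last two terms of (2) give part (c), which controls the error even when both classifiers in a pair receive wrong labels.

**Learning the groups when the off-block part is known.** Let $w_j$, $j\in U$, be given, each the second component of a listed pair. Let $\nu$ be an efficiently computable function with values in $[0,\infty]$ and $\nu(0)=0$. For a fit on $U$, define
$$\Phi(\theta)^p=\sum_{i\ne j,\ c(i)=c(j)}|A_{ij}-u_i^Tu_j|^p+\sum_{c(i)\ne c(j)}|A_{ij}-w_i^Tw_j|^p+\sum_i\nu(v_i-w_i)^p.$$

**Lemma 3.** *In polynomial time one can find an admissible fit $\tilde\theta$ on $U$ with $\Phi(\tilde\theta)\lesssim\min_\theta\Phi(\theta)+\xi$, the minimum being over admissible fits.*

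**Learning the off-block part.** An anchor's row reveals $v_j$ only outside its own group, and that group is unknown. A second anchor from another group can fill the gap, but may be far noisier. We therefore use Lemma 2 to fit the groups of both anchors and remove them. Appendix D shows that the resulting estimate $w$ is accurate enough on all remaining classifiers. Below, to guess a quantity means to try each of its polynomially many values.

> **Algorithm 1: Estimating the model (binary case)**
>
> 1. Discretize the parameters to obtain the lists $\Sigma_\tau$.
> 2. Guess the types, penalties and anchors of at most two special groups. Give every classifier its state of least score. This yields the special groups, a vector $w$, and the set $U$ of classifiers with label 0.
> 3. For every type and every choice of anchors, states and weights in $U$, form a candidate group by minimizing the scores.
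> 4. Cover $U$ fractionally by candidates and singletons at least cost. Round the cover to a partition.
> 5. Among all guesses in step 2, return the fit closest to $A$.

Two ingredients are borrowed. The choice of anchors by a maximal determinant of error-normalized rows is from Chierichetti et al. [14]. Step 4 adapts the cluster linear program and its rounding from Cao et al. [16]; rounding of this kind goes back to Kleinberg and Tardos [17].

## 4 Recovering the assignment function

**The number of misassigned classifiers.** Let $D(c,c')$ be the least number of classifiers whose removal makes the two partitions identical. This is a metric on partitions.

**Theorem 3.** *Let $\theta=(c,u,v)$ be a model with $K\ge3$ groups, each of size at least $s\ge2$. Suppose $|v_i|\ge\delta>0$ and $1-t_k^2\ge\lambda>0$ for all $i,k$. Let $m_*$ be the number of classifiers outside the two largest groups.*

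*(i) Suppose $\|A-M(\theta)\|\le\varepsilon$, and let $\hat c$ be the assignment of the model returned in Theorem 1. For finite $p$, put*
$$L=\frac1s\left(\frac{C'(\varepsilon+\xi)}{\lambda\delta^2}\right)^p,\qquad C'=160(C+1).$$
*If $L<m_*$, then $D(\hat c,c)\le L$. For every $p$, including $\infty$, recovery is exact when $C'(\varepsilon+\xi)<\lambda\delta^2s^{1/p}$.*

*(ii) Let $m=Ks$, $\lambda\le1/2$, $\delta^2\le1/2$, and let $1\le r\le\lfloor K/2\rfloor\lfloor s/2\rfloor$ be an integer. For every estimator there are such a model and a covariance matrix $A$ within $\varepsilon=\lambda\delta^2(8rs)^{1/p}$ of its matrix for which $D(\hat c,c)\ge r$.*

The two parts match up to an absolute factor in $\varepsilon$. The algorithm is not told $K$, $s$, $\delta$, $\lambda$ or $\varepsilon$. If the hypotheses hold only for the restriction of $\theta$ to some subset of the classifiers, the same proof gives (i) on that subset.

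**The ideal setting.** Under the assumptions of [2, Lemma 4], $v_i=2\pi_i-1>\delta$, and the conditional covariance within group $k$ is $(1-t_k^2)u_iu_j$. We may therefore take $\lambda=\kappa$. With $\varepsilon=0$ and small $\xi$, Theorem 3 replaces (1) by $K\ge3$ and $\delta,\kappa>0$.

The score of [2], $\sum_{k,l\neq i,j}|A_{ij}A_{kl}-A_{il}A_{kj}|$, has no gap in this generality. Take three groups of size $s$, all $v_i=1/2$, and $(t_1^2,t_2^2,t_3^2)=(4/5,1/2,1/2)$. A pair inside the first group scores $\frac{14}{64}s^2+O(s)$. A pair straddling the other two groups scores $\frac{21}{64}s^2+O(s)$.

**Gross errors and sampling noise.** With equal groups, $m_*\ge m/3$, so $D(\hat c,c)\le3L$ always holds. Suppose a fraction $\beta$ of the covariances is replaced by arbitrary values in $[-1,1]$. Taking $p=1$ shows that the fraction of misassigned classifiers is $O(\beta K/(\lambda\delta^2))$. By contrast, one such entry can make a maximum-norm guarantee vacuous.

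Now let $A$ be the sample covariance of $n$ independent instances from any ensemble whose covariance is within $\varepsilon_0$ of $M(\theta)$. By Hoeffding's inequality, Theorem 3 applies with probability $1-\rho$ for
$$\varepsilon=\varepsilon_0+O\big(m^{2/p}\sqrt{\log(m/\rho)/n}\big).$$
The case $p=\infty$, $\varepsilon_0=0$ gives the logarithmic sample size already known for shallow latent trees [3, 4].

**Optimality at every model.** Because the output is itself a model, it has a guarantee that needs none of the hypotheses of Theorem 3. For any pseudometric $d$ on models, let
$$\omega_\theta(r)=\sup\{d(\theta,\theta'):\ \theta'\text{ a model},\ \|M(\theta')-M(\theta)\|\le r\}.$$

**Corollary 1.** *For every model $\theta$, if $\|A-M(\theta)\|\le\varepsilon$ then*
$$d(\hat\theta,\theta)\le\omega_\theta((C+1)\varepsilon+\xi).$$
*Conversely, consider all models $\theta'$ with $\|M(\theta')-M(\theta)\|\le2\varepsilon$ and all inputs within $\varepsilon$ of $M(\theta')$. The worst-case error of any estimator over these is at least $\omega_\theta(2\varepsilon)/2$.*

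The first claim is the triangle inequality. For the second, the input $\frac12(M(\theta)+M(\theta'))$ is within $\varepsilon$ of both matrices, and any answer is at distance at least $d(\theta,\theta')/2$ from one of the two models. This is the classical argument for minimum distance estimators [18]. Theorem 1 makes it available in polynomial time.

## 5 Multiclass ensembles

Let the label, the hidden variables and the predictions each take at most $q$ values, with the same conditional independences and arbitrary transition matrices. Let $R_{ij}$ be the $q\times q$ cross-covariance of the indicator vectors of $f_i$ and $f_j$.

**Theorem 4.** *Fix $q$. Given rational blocks $A_{ij}=A_{ji}^T$ with entries in $[-1,1]$, one can find a $q$-class latent group ensemble whose covariance $\hat R$ satisfies*
$$\|A-\hat R\|\le C(q)\inf_R\|A-R\|+\xi.$$
*The infimum is over all such ensembles, $C(q)$ is polynomial in $q$, and the running time is polynomial as in Theorem 1.*

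## A Proof of Lemma 1

Let $\tilde\alpha_k$ and $\tilde Y$ be the standardized variables, taken to be zero in the degenerate case. A centered function of a binary variable is a multiple of its standardization. Hence
$$\mathbb E[f_i-\mathbb Ef_i\mid\alpha_{c(i)}]=u_i\tilde\alpha_{c(i)},\qquad \mathbb E[\tilde\alpha_k\mid Y]=t_k\tilde Y,$$
where $u_i=\mathbb E[f_i\tilde\alpha_{c(i)}]$ and $t_k=\mathbb E[\tilde\alpha_k\tilde Y]$ lie in $[-1,1]$. Changing the sign of $\alpha_k$ if needed, we have $t_k\ge0$.

Conditioning on the shared hidden variable gives covariance $u_iu_j$ within a group. Conditioning on $Y$ gives $v_iv_j$ across groups, with $v_i=t_{c(i)}u_i$. The formula for $v_i$ follows from $\mathbb E[f_i\mid Y]=(2\pi_i-1)Y+\text{const}$.

Conversely, let $Y$ be uniform. Multiply it by independent random signs of means $t_k$ to obtain the $\alpha_k$. Multiply $\alpha_{c(i)}$ by an independent sign of mean $u_i$ to obtain $f_i$. ∎

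## B Proof of Lemma 2

We use the following observation from [14]. Given finitely many vectors $z_i$ and weights $e_i>0$, choose a basis of their span among the $z_i/e_i$ with maximal absolute determinant. By Cramer's rule,
$$z_i=\sum_a x_{ia}z_a,\qquad |x_{ia}|e_a\le e_i,\tag{3}$$
where $a$ runs over the chosen indices. We call this index set a *spanner*. It is empty if all $z_i$ vanish.

Put $d=2q^2$. Let $P_\ell$ be a spanner for the pairs $(u_i,v_i)$ with label $\ell$. Then $|P_\ell|\le d$ and $|P|\le d^2$. By the choice of $A_{aa}$, every anchor satisfies
$$\|(A_{aj}-\varphi(\sigma_a,\sigma_j))_{j\in U}\|\le e_a.\tag{4}$$

We first bound the scores of the true states. As vectors indexed by $j$, the first two terms of (2) have norms at most $\varepsilon$ and $d^2\varepsilon$. For $j\in I$, the third term is at most $de_j$ by (3). For the fourth, linearity gives
$$A_{ji}-\sum_ax_{ja}A_{ai}=\big(A_{ji}-\varphi(\sigma_j,\sigma_i)\big)-\sum_ax_{ja}\big(A_{ai}-\varphi(\sigma_a,\sigma_i)\big),$$
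so it is at most $(d+1)e_j$. The minimal scores $\hat\Gamma_j=\Gamma_j(\hat\sigma_j)$ therefore satisfy
$$\|\hat\Gamma\|\le C_0\varepsilon,\qquad C_0=d^2+d+2.$$
This proves (a). By the second term of (2), it also gives, for every anchor,
$$\|(A_{aj}-\varphi(\sigma_a,\hat\sigma_j))_{j\in U}\|\le C_0e_a.\tag{5}$$

By (4) and (5), part (b) holds for anchors with the bound $(C_0+1)e_a$. By linearity and (3), it holds for every $i\in I$ with the bound $d(C_0+1)e_i$.

Finally, let $i\in\hat I$, and let $x_a$ be the coefficients of $\hat\sigma_i$ in (2). Then
$$A_{ij}-\varphi(\hat\sigma_i,\hat\sigma_j)=\Big(A_{ij}-\sum_ax_aA_{aj}\Big)+\sum_ax_a\big(A_{aj}-\varphi(\sigma_a,\hat\sigma_j)\big).$$
Take norms over $j\ne i$. The first part is at most $\hat\Gamma_i$, by the fourth term of (2). The second is at most $C_0\sum_a|x_a|e_a\le C_0\hat\Gamma_i$, by (5) and the third term. Taking the norm over $i$ proves (c) with the bound $C_0(C_0+1)\varepsilon$. ∎

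## C Proof of Lemma 3

A *block* is a set $H\subseteq U$ together with a type $\tau$ and pairs $(u_i,v_i)\in\Sigma_\tau$ for $i\in H$. Define $\mathrm{cost}(H)=\sum_{i\in H}r_i(H)^p$, where
$$r_i(H)^p=\sum_{j\in H\setminus\{i\}}|A_{ij}-u_i^Tu_j|^p+\sum_{j\in U\setminus H}|A_{ij}-w_i^Tw_j|^p+\nu(v_i-w_i)^p.$$
Then $\Phi(\theta)^p$ is the total cost of the groups of $\theta$. Each $j$ has a singleton block with $v_j=w_j$, whose cost is
$$\beta_j^p=\sum_{i\in U\setminus\{j\}}|A_{ij}-w_i^Tw_j|^p.$$

**Candidates.** Let $\theta$ minimize $\Phi$. For $i$ in a group $G$ of $\theta$, let $e_i$ be the least positive multiple of $\xi/m$ that is at least $r_i(G)$. Let $\varepsilon_G$ be $\|e\|_G$ rounded up to such a multiple. Then
$$\Big(\sum_G\varepsilon_G^p\Big)^{1/p}\le2\|e\|\le2(\Phi(\theta)+\xi).\tag{6}$$
Since $\Phi(\theta)\le\|\beta\|$, these weights have polynomially many possible values.

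Fix a group $G$, of type $\tau$. We apply Lemma 2 with one nonzero label and the following allowed states for $j$:

- $(0,0,w_j)$, with penalty zero;
- $(1,u,w_j)$ for $(u,v)\in\Sigma_\tau$, with penalty $\nu(v-w_j)$. If several $v$ accompany the same $u$, we retain the cheapest.

The true states are $(1,u_j,w_j)$ on $G$ and $(0,0,w_j)$ elsewhere. They satisfy the hypotheses with $\varepsilon=\varepsilon_G$. The classifiers that receive label 1, with their selected pairs $(u,v)$, form a block $H$. By (a) and (c), $\mathrm{cost}(H)^{1/p}\lesssim\varepsilon_G$.

Next we bound $\beta_j$ for $j\in G\setminus H$. The terms of $\beta_j^p$ with $i\notin G$ already occur in $r_j(G)^p$. For $i\in G\setminus\{j\}$,
$$A_{ij}-w_i^Tw_j=(A_{ij}-u_i^Tu_j)+\big(\varphi(\sigma_i,\sigma_j)-\varphi(\sigma_i,\hat\sigma_j)\big).$$
By (b), the norm of this expression over $j$ is $\lesssim e_i$. Hence $\|\beta\|_{G\setminus H}\lesssim\varepsilon_G$. Thus $H$ and the singletons of $G\setminus H$ cover $G$ at cost at most $(C_1\varepsilon_G)^p$, where $C_1\lesssim1$.

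The block $H$ is determined by $\tau$, $\varepsilon_G$ and a bounded number of anchors with their states and weights. Enumerate all these choices, discard blocks of infinite cost, and add all singletons. By (6), the resulting family of polynomial size contains a cover of $U$ of cost at most $(2C_1(\Phi(\theta)+\xi))^p$.

**Rounding.** Over this family, solve the linear program
$$\min\sum_Hy_H\,\mathrm{cost}(H)\qquad\text{subject to}\quad y\ge0,\quad\sum_{H\ni i}y_H\ge1\ \ (i\in U).$$
Draw blocks independently with probabilities proportional to $y_H$. Assign each classifier to the first drawn block that contains it, and give it the pair specified by that block. The result $\tilde\theta$ is admissible.

Classifier $i$ is assigned to $H$ with probability at most $y_H$. This also bounds the probability that both $i$ and $j$ are assigned to $H$. They are separated exactly when the first block meeting $\{i,j\}$ contains only one of them. That event has probability at most $\sum_{|H\cap\{i,j\}|=1}y_H$. Summing over the terms of $\Phi^p$ gives
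$$\mathbb E\,\Phi(\tilde\theta)^p\le2\sum_Hy_H\,\mathrm{cost}(H).$$

Given any initial sequence of draws, all these probabilities are explicit ratios of sums of the $y_H$. We may therefore choose the blocks one at a time without increasing the conditional expectation. Blocks with no unassigned member have no effect and are skipped, so at most $m$ choices are made. This gives a deterministic algorithm with the same bound. ∎

## D Proof of Proposition 1

Let $\theta=(c,u,v)$ be an optimal admissible fit and $E=A-M(\theta)$. Let $e_i$ be the least positive multiple of $\xi/m$ that is at least $\|(E_{ij})_{j\neq i}\|$. Let $\varepsilon$ be $2q^2\|e\|+\xi$, rounded up to such a multiple. Then $\xi\le\varepsilon\lesssim\|E\|+\xi$.

**The special groups.** Let $Q$ be a spanner, in the sense of (3), for $(v_i)_{i\in[m]}$. Let $S$ be the union of the groups that meet $Q$. Let $Q'$ be a spanner for $(v_i)_{i\notin S}$. Give distinct nonzero labels to the at most $2q^2$ groups that meet $Q\cup Q'$, and label 0 to all other classifiers. This defines the true states $\sigma_j=(\ell_j,u_j,v_j)$.

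For a $q\times q$ matrix $z$, define
$$g(z)=\sum_{a\in Q}|x_a|e_a\quad\text{if } z=\sum_{a\in Q}x_av_a,\qquad\qquad g_*(z)=\sum_{a\in Q}\frac{|v_a^Tz|}{e_a},$$
with $g(z)=\infty$ outside the span. Define $g'$ and $g'_*$ in the same way from $Q'$. All four functions are even and subadditive. Whenever the right-hand factors are finite,
$$|z^Tz'|\le g(z)\,g_*(z'),\qquad |z^Tz'|\le g'(z)\,g'_*(z').\tag{7}$$
By (3), $g(v_i)\le q^2e_i$ for all $i$, and $g'(v_i)\le q^2e_i$ for $i\notin S$. Below, $g(v)$ denotes the vector $(g(v_i))_i$, and similarly for the other functions.

Apply Lemma 2 to all $m$ classifiers. For a nonzero label, allow all pairs $(u,v)$ in the list of that group's type, with penalty $g(v)$. For label 0, allow all listed pairs, with penalty $g(v)+g'(v)$. The hypotheses hold by the choice of $\varepsilon$.

The algorithm guesses $\varepsilon$, the types, the pairs $(v_a,e_a)$ for $a\in Q\cup Q'$, and the anchor data of Lemma 2. There are polynomially many guesses. Since it returns the best fit found, it suffices to analyze the correct one.

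Write $\hat\sigma_j=(\hat\ell_j,\hat u_j,w_j)$ and $U=\{j:\hat\ell_j=0\}$. Part (a) gives
$$\|g(w)\|\lesssim\varepsilon,\qquad\|g'(w)\|_U\lesssim\varepsilon.\tag{8}$$
If $a\in Q$ and $j\in U\setminus S$, then neither $\sigma_j$ nor $\hat\sigma_j$ has the label of $a$. The difference in part (b) is then $v_a^T(w_j-v_j)$. The same is true if $a\in Q'$ and $j\in U\cap S$. Hence
$$\|g_*(w-v)\|_{U\setminus S}\lesssim1,\qquad\|g'_*(w-v)\|_{U\cap S}\lesssim1.\tag{9}$$

**The remaining classifiers have a good fit.** Define $\Phi$ on $U$ using $w$ and $\nu=g+\varepsilon g_*$. Let $\theta'$ agree with $\theta$ on $U\setminus S$, and make each $j\in U\cap S$ a singleton with the pair $(\hat u_j,w_j)$. This fit is admissible. We show that $\Phi(\theta')\lesssim\varepsilon$ by bounding four kinds of terms.

1. The terms $\nu(\cdot)$ vanish on $U\cap S$. On $U\setminus S$ their norm is $\lesssim\varepsilon$, by (8), (9) and $\|g(v)\|\le\varepsilon$.

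2. Pairs within a group of $\theta'$ contribute entries of $E$.

3. For $i,j\in U\setminus S$ in different groups,
$$A_{ij}-w_i^Tw_j=E_{ij}+v_i^T(v_j-w_j)+(v_i-w_i)^Tw_j.$$
By (7), the last two terms have total norm at most $(\|g(v)\|+\|g(w)\|)\,\|g_*(w-v)\|_{U\setminus S}\lesssim\varepsilon$.

4. For $i\in U\cap S$ and $j\in U\setminus\{i\}$, we have $\varphi(\sigma_i,\hat\sigma_j)=v_i^Tw_j$. Therefore
$$A_{ij}-w_i^Tw_j=E_{ij}+\big(\varphi(\sigma_i,\sigma_j)-\varphi(\sigma_i,\hat\sigma_j)\big)+(v_i-w_i)^Tw_j.$$
The middle term has norm $\lesssim\|e\|$ by (b). The last has norm at most $\|g'_*(w-v)\|_{U\cap S}\,\|g'(w)\|_U\lesssim\varepsilon$. The transposed pairs obey the same bound.

Since $\xi\le\varepsilon$, Lemma 3 returns an admissible fit $\tilde\theta$ on $U$ with $\Phi(\tilde\theta)\lesssim\varepsilon$.

**Combining the two parts.** Extend $\tilde\theta$ by one group for each nonzero label, using the pairs $(\hat u_j,w_j)$. Call this admissible fit $\hat\theta$, and let $\hat v$ be its off-block vector. Let $M'$ be the matrix obtained from $M(\hat\theta)$ by replacing each off-block entry with $w_i^Tw_j$.

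On $U\times U$, the norm of $A-M'$ is at most $\Phi(\tilde\theta)$. On the other pairs it is $\lesssim\varepsilon$, by (c) and symmetry. Thus $\|A-M'\|\lesssim\varepsilon$.

Outside $U$ we have $\hat v=w$. The last sum in $\Phi(\tilde\theta)^p$ therefore gives $\|g(\hat v-w)\|\lesssim\varepsilon$ and $\|g_*(\hat v-w)\|\lesssim1$. With (8), this yields $\|g(\hat v)\|\lesssim\varepsilon$. Finally,
$$\hat v_i^T\hat v_j-w_i^Tw_j=\hat v_i^T(\hat v_j-w_j)+(\hat v_i-w_i)^Tw_j,$$
so (7) gives $\|M(\hat\theta)-M'\|\lesssim\varepsilon$. Hence $\|A-M(\hat\theta)\|\lesssim\|E\|+\xi$. ∎

## E Proofs of Theorems 1 and 4

For $p=\lceil2\log_2m\rceil$, the $\ell_p$ and $\ell_\infty$ norms of a matrix differ by a factor of at most 2. We may thus assume that $p$ is finite.

Changing each entry by at most $\zeta$ changes the norm by at most $m^2\zeta$. By Proposition 1, applied with a smaller tolerance, it suffices to construct lists of size and magnitude polynomial in $m/\zeta$ that represent the relevant class to entrywise accuracy $\zeta$.

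**Binary models.** Take the types $t\in\{0,1/N,\dots,1\}$ and the lists
$$\Sigma_t=\{(u,tu):u\in[-1,1],\ Nu\in\mathbb Z\}.$$
Every admissible fit is a model. Rounding the parameters of any model changes each entry by at most $4/N$.

**Unrestricted fits.** Comparing with the zero fit, we need only consider fits whose off-diagonal entries are bounded by $\beta=m^2+2$. Let $B\ge\beta$.

Suppose the largest $|u_i|$ in some group exceeds $B$. Multiply that coordinate by $B/|u_i|$, and the other coordinates in the group by $|u_i|/B$. Entries involving $i$ are unchanged. The other coordinates are at most $\beta/B$ in absolute value, both before and after. So the other entries change by at most $2\beta^2/B^2$.

Similarly, suppose the largest $|v_i|$ overall exceeds $B$. Multiply $v$ by $B/|v_i|$ on the group of $i$, and by $|v_i|/B$ elsewhere. Off-block entries that involve this group are unchanged, and the others change by at most $2\beta^2/B^2$.

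All coordinates now lie in $[-B,B]$. Rounding them toward zero to multiples of $1/N$ changes each entry by at most $2B/N$. We use a single type that lists all such pairs, with $B$ and $N$ polynomially large. This proves Theorem 1.

**Multiclass models.** Define
$$(u_i)_{ax}=\sqrt{\Pr(\alpha_{c(i)}=a)}\,\big(\Pr(f_i=x\mid\alpha_{c(i)}=a)-\Pr(f_i=x)\big),$$
and define $v_i$ in the same way with $Y$ in place of $\alpha_{c(i)}$. By conditional independence, $R_{ij}=u_i^Tu_j$ within groups and $R_{ij}=v_i^Tv_j$ across groups.

Restrict the law of $Y$ and all transition probabilities to multiples of $1/N$, and guess the law of $Y$. A type is a transition matrix from $Y$ to a hidden variable. Its list has one pair $(u,v)$ for each transition matrix from that variable to a classifier, with entries rounded to multiples of $1/N$.

For fixed $q$ the lists have size polynomial in $N$. Both roundings change the entries of $R$ by $O_q(1/N)$. Every admissible fit specifies transition matrices, and hence an ensemble whose covariance is entrywise within $O_q(1/N)$ of the matrix of the fit. This proves Theorem 4. ∎

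## F Proof of Theorem 2

Let $\gamma(F)$ be the domination number of a graph $F$. We use the following result [19]: for some $a_0>0$, it is NP-hard to approximate $\gamma$ within a factor $1+a_0$ on graphs of maximum degree three.

**The instance.** Let $F_0$ be such a graph, with $m_0$ vertices and $e_0\le3m_0/2$ edges. Note that $\gamma(F_0)\ge m_0/4$.

We recall the standard fact that replacing an edge $xy$ by a path $x,z_1,z_2,z_3,y$ increases $\gamma$ by exactly one. A dominating set of the old graph is extended by $z_3$ if it contains $x$ but not $y$, by $z_1$ in the opposite case, and by $z_2$ otherwise. Conversely, a dominating set of the new graph contains some $z_i$. If it contains at least two, replace them by $x$. If it contains exactly one, delete it. This is valid because having only $z_1$ forces $y$ into the set, and having only $z_3$ forces $x$.

Obtain $F$ by inserting 12 vertices in every edge of $F_0$. Let $F$ have $m$ vertices, $e$ edges and adjacency matrix $J$. It has no cycle shorter than 39, and
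$$\Lambda:=2(e-m+\gamma(F))=2(\gamma(F_0)+5e_0-m_0)\le54\gamma(F_0).\tag{10}$$
Put $\rho=1/(2m)$ and $A=I+\rho J$. This is the covariance matrix of the probability distribution
$$2^{-m}\Big(1+\rho\sum_{ij\text{ an edge}}x_ix_j\Big),\qquad x\in\{\pm1\}^m.$$
We claim that, for models and for fits alike,
$$\Lambda-36\ \le\ \rho^{-2}\inf\Delta\ \le\ \Lambda+1.\tag{11}$$

**Upper bound.** A minimum dominating set partitions $F$ into stars with $m-\gamma(F)$ edges in total. Use the stars as groups. Set $u=1$ at their centers, $u=\rho$ at their leaves, and all $t_k=0$. The star edges are fitted exactly, and the other edges contribute $\rho^2\Lambda$. Pairs of leaves contribute at most $2m\rho^4\le\rho^2$.

**Lower bound.** After rescaling, we may consider fits to $J$. Define $\mathrm{gain}(X)=2\langle J,X\rangle-\|X\|^2$, so that $\|J-X\|^2=2e-\mathrm{gain}(X)$. The gain is additive over disjoint supports.

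Let $X$ be a rank-one matrix in which the diagonal blocks of some partition have been set to zero. Place each class of the partition on the left or the right by a fair coin, and let $X'$ retain only the left-by-right entries. Then $X'$ has rank at most one, $\mathbb EX'=X/4$, and $\mathbb E\|X'\|^2=\|X\|^2/4$. The operator norm of $J$ is at most 3, so
$$\langle J,X\rangle=4\,\mathbb E\langle J,X'\rangle\le12\,\mathbb E\|X'\|\le6\|X\|.$$
Thus $\mathrm{gain}(X)\le36$. This applies to the off-block part of a fit. Using the partition into singletons, it also applies to the part inside any one group.

We next show that a group $G$ has gain at most $2(|G|-\gamma(F[G]))$. Let $F[G]$ have $n'$ non-isolated vertices and a maximum matching of size $\mu$. At most one endpoint of each matching edge has an unmatched neighbor, since there are no triangles or augmenting paths. Choosing one suitable endpoint from each matching edge gives $\gamma(F[G])\le|G|-n'+\mu$. It therefore suffices to bound the gain by $2(n'-\mu)$.

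If $n'=0$, the gain is nonpositive. If $n'\ge36$, it is at most $36\le n'\le2(n'-\mu)$. Otherwise $F[G]$ is a forest with at most $n'-1$ edges. Two matching edges $ij$ and $kl$ are then joined by at most one edge, so we may name their endpoints so that $ik$ and $jl$ are non-edges. These two pairs incur the squared error
$$(u_iu_k)^2+(u_ju_l)^2\ge2|u_iu_j|\,|u_ku_l|.$$
Different pairs of matching edges use different non-edges. Let $x_1,\dots,x_\mu$ be the absolute fitted values on the matching. The squared error over unordered pairs in $G$ is at least
$$\sum_h(1-x_h)^2+2\sum_{h<h'}x_hx_{h'}=\mu-1+\Big(1-\sum_hx_h\Big)^2\ge\mu-1.$$
So the gain is at most $2(n'-1)-2(\mu-1)=2(n'-\mu)$, as required.

Since $\sum_G\gamma(F[G])\ge\gamma(F)$, the total gain is at most $36+2(m-\gamma(F))$. This proves (11).

**Conclusion.** An algorithm with $C=1+a$, run with $\xi=\rho/m$, would return a value of $\rho^{-2}\Delta$ between $\Lambda-36$ and $(1+a)^2\Lambda+O(1)$. By (10), this determines $\gamma(F_0)$ to within $27(2a+a^2)\gamma(F_0)+O(1)$. Graphs of bounded size can be solved directly, and $\gamma(F_0)\geq m_0/4$. For small $a$ we would thus approximate $\gamma$ within $1+a_0$, which implies P = NP. ∎

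## G Proof of Theorem 3

**Part (i).** Write $R=M(\theta)$ and $\hat R=M(\hat\theta)$. Theorem 1 gives $\|\hat R-R\|\le(C+1)(\varepsilon+\xi)$. Call a pair $ij$ *marked* if $|\hat R_{ij}-R_{ij}|>\lambda\delta^2/4$. Since $|R_{ij}|\ge\delta^2$, unmarked pairs have relative error at most $\lambda/4$.

We start with a version of the classical quartet argument [3]. Take two classifiers from each of three true groups, and call these six *clean* if no pair among them is marked. We claim that $\hat c$ and $c$ induce the same partition on a clean set.

Let $i,i'$ be the members from one group, and let $j,k$ come from the other two, one from each. Then $|R_{ij}R_{i'k}|\le(1-\lambda)|R_{ii'}R_{jk}|$. As $(1-\lambda)(1+\lambda/4)^2<(1-\lambda/4)^2$, it follows that
$$|\hat R_{ij}\hat R_{i'k}|<|\hat R_{ii'}\hat R_{jk}|.\tag{12}$$
Each side of (12) equals $|\hat u_i\hat u_{i'}\hat u_j\hat u_k|$ times a product of powers of the fitted parameters $\hat t\in[0,1]$. A fitted group containing one or three of the four indices has exponent one on both sides. A group containing none or all has exponent zero. A group containing exactly two has exponent zero on a side where these two are paired, and two otherwise.

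Thus (12) forces some fitted group to meet $\{i,i',j,k\}$ in exactly $\{i,i'\}$ or exactly $\{j,k\}$. In both cases $\hat c(i)\ne\hat c(j)$. By symmetry $\hat c(j)\neq\hat c(k)$ as well. So the first case holds, and $\hat c(i)=\hat c(i')$. This proves the claim.

Now let $p$ be finite. Call a classifier *heavy* if it lies in at least $s/20$ marked pairs. Remove all heavy classifiers, and every group in which at least half the members are heavy. The number removed is at most twice the number of heavy classifiers, and hence at most
$$\frac{40}{s}\left(\frac{4\|\hat R-R\|}{\lambda\delta^2}\right)^p\le L.$$
If $L<m_*$, at least three groups survive. Each retains more than $s/2$ members, and at least two.

Any unmarked pair of survivors from one group extends to a clean set, using any two other surviving groups. If $s\le20$ this is immediate, since survivors lie in no marked pairs. If $s>20$, choose the other four classifiers one at a time. Each choice excludes fewer than $5s/20+1<s/2$ candidates.

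It follows that $\hat c$ joins every unmarked pair of survivors from the same group. If two such survivors form a marked pair, then $s>20$. Since $2s/20+2<s/2$, some third survivor in their group is unmarked with both, so $\hat c$ joins them too. Thus $\hat c$ is constant on the survivors of each group. Any two surviving groups occur together in a clean set, so these constants are distinct. Hence $D(\hat c,c)\le L$.

For finite $p$, the condition for exact recovery says that $L<1$. For $p=\infty$, it implies that no pair is marked, and the claim on clean sets gives exact recovery directly.

**Part (ii).** Take $K$ groups of size $s$, with $t_k^2=1-\lambda$ and $u_i=\delta/\sqrt{1-\lambda}\le1$. On-block and off-block entries differ by $\lambda\delta^2/(1-\lambda)\le2\lambda\delta^2$.

Select $\lfloor s/2\rfloor$ disjoint pairs in each group, and match the groups into $\lfloor K/2\rfloor$ couples. A *swap* takes one unused pair from each group of a couple and exchanges their first members. Perform $r$ swaps to obtain an assignment $c'$ and a model $\theta'$ with the same parameters and group sizes.

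The $2r$ pairs used are disjoint, joined by $c$ and separated by $c'$. Hence $D(c,c')\ge2r$. Every changed entry involves one of the $2r$ moved classifiers, each of which has at most $2s$ changed entries in its row. So at most $8rs$ entries change.

The matrix $A$ with off-diagonal part $\frac12(M(\theta)+M(\theta'))$ and unit diagonal is therefore within $\lambda\delta^2(8rs)^{1/p}$ of both. It is the covariance of the equal mixture of the two mean-zero ensembles of Lemma 1. Any partition returned on this input is at distance at least $r$ from $c$ or from $c'$. ∎
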